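# Random batches versus the full batch: optimality of discrete consensus-based optimization with near-critical noises on rapidly oscillating landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete consensus-based optimization (CBO) algorithm in which each particle moves, with heterogeneous Gaussian noise, toward the best member of its random batch. The objective is $V(x)+g(x/\varepsilon)$, where $V$ is locally Lipschitz with power growth and may be nonconvex, and $g$ is a nondegenerate periodic function. We take a fixed number $m\ge2$ of batches, a sufficiently large number $N$ of particles, and a noise level in an $N$-dependent window just below the almost sure stability threshold. With these parameters fixed, the best value comes within a power of $\varepsilon$ of the global minimum, with probability tending to one as $\varepsilon\to0$. If the objective is evaluated with finite precision, the particles also converge almost surely to the best point found. In dimension $d\ge3$, we give problems on which this fixed swarm succeeds with probability tending to one, whereas a full batch of any fixed size succeeds with probability tending to zero, uniformly in its drift and noise.

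## 1. Introduction

Consensus-based optimization [1, 7, 19] looks for a minimizer of $L:\mathbb R^d\to\mathbb R$ with $N$ interacting particles, using only values of $L$. We consider the discrete algorithm of Ko, Ha, Jin and Kim [16], which combines the componentwise noise of [8] with the random batch method [15].

Let $N=mP$. At each step $n$, the set $\{1,\dots,N\}$ is divided uniformly at random into $m$ batches of size $P$. Let $w_n(i)$ be the member of the batch of $i$ with the smallest value of $L$, ties going to the smallest index. The update is

$$
x^{i,l}_{n+1}=x^{i,l}_n+(\gamma+\eta^{i,l}_n)\big(x^{w_n(i),l}_n-x^{i,l}_n\big),\qquad l=1,\dots,d. \tag{1.1}
$$

Here $\gamma\in(0,1)$ and $\eta^{i,l}_n\sim\mathcal N(0,\zeta^2)$. The noises, the partitions and the initial data are all independent. The case $m=1$ is the *full batch*.

For small $\zeta$, consensus and convergence of (1.1) are proved in [16]. On optimality, that work provides monotonicity of the best value and an experiment. With 100 particles on the ten-dimensional Rastrigin function, the success rate is $0.117$ for one batch, $0.274$ for two and $0.886$ for ten, while the number of steps also increases. We know of no theorem showing that random batches improve the probability of success. This leads to two questions.

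- (Q1) Can a swarm of fixed size approach the global minimum with probability close to one, even if no particle starts nearby?
- (Q2) Can random batches succeed where the full batch fails for every drift and noise?

We answer both affirmatively for rapidly oscillating objectives and near-critical noises. Put

$$
L_\varepsilon(x):=V(x)+g(x/\varepsilon),\qquad \lambda:=\mathbb E\log|1-\gamma-\eta^{i,l}_n|.
$$

The function $V$ is locally Lipschitz with power growth and may have many wells. The function $g$ is Lipschitz and periodic, and its values have a Hölder continuous distribution function. The high-frequency Rastrigin function is an example. A particle attracted to a fixed point converges to it exactly when $\lambda<0$. We assume that $m\ge2$, that $N$ is large, and that

$$
N^{-1/(20d)}\le-\lambda\le(\log N)^{-4}. \tag{1.2}
$$

None of these parameters depends on $\varepsilon$.

Our first result concerns (Q1). For i.i.d. initial data with a bounded density supported in a fixed box, there is $a>0$ such that

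$$
\mathbb P\Big(\min_iL_\varepsilon(x^i_n)\le\min L_\varepsilon+C\varepsilon^{a/(8d)}\ \text{ for all }n\ge\varepsilon^{-a/2}\Big)\ge1-C\varepsilon^{a/2}
$$

(Theorem 6.2). The estimate persists under small perturbations of the objective, with their size added to the error. For objectives of finite precision, the particles moreover converge almost surely and exponentially fast to the best point found (Theorem 6.3). Thus consensus, convergence and optimality hold together for one finite system.

Our second result concerns (Q2). For $d\ge3$, we give two families of problems whose global minimizers lie in a target of radius $\rho$ (Corollary 7.1). The fixed swarm above solves both with probability at least $1-C\rho$. For every $\gamma\in(0,1)$ and $\zeta\ge0$, a full batch of $N'$ particles ever reaches the target with probability at most

- $CN'\rho^{d-2}$ for a double-funnel Rastrigin function, when one particle starts at the bottom of the wrong funnel;
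- $CN'^2\sqrt\rho$ for a rounded Rastrigin function with a randomly placed hole, when the initial data are i.i.d. uniform.

The main difficulty is to prevent a single coordinate from collapsing while the others remain spread out. Once a coordinate is very thin, it has almost no influence on who wins a batch. Its noise is then nearly independent of the interaction history. The oscillations of $g$ keep producing new winners, and the additional batches pass their accumulated noise to the other particles. We show that this makes the thin coordinate expand exponentially. At large scales, selection makes the swarm contract. One Lyapunov function captures both effects.

The threshold for $N$ obtained here is very large and the exponent $a$ is very small. In particular, our theorems do not cover the numerical parameters of [16].

Section 2 fixes the framework and reviews earlier work. Section 3 proves expansion for a prescribed interaction history, and Section 4 proves confinement and mixing. Section 5 combines these estimates. Sections 6 and 7 answer (Q1) and (Q2), and Section 8 lists remaining questions.

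**Notation.** We write $\|\cdot\|$ for the maximum norm, $|x|$ for the Euclidean norm and $|S|$ for Lebesgue measure. For $X=(x^1,\dots,x^N)$, set

$$
\mathcal D^l(X):=\max_{i,j}|x^{i,l}-x^{j,l}|,\qquad \Delta^l(X):=\min_{i\ne j}|x^{i,l}-x^{j,l}|,\qquad \Delta(X):=\min_l\Delta^l(X).
$$

*Step* $n$ is the transition from time $n$ to time $n+1$.

## 2. Preliminaries

### 2.1. The framework

With the multipliers $A^{i,l}_n:=1-\gamma-\eta^{i,l}_n$, system (1.1) reads

$$
x^{i,l}_{n+1}=A^{i,l}_nx^{i,l}_n+(1-A^{i,l}_n)\,x^{w_n(i),l}_n. \tag{2.1}
$$

Particle $i$ is a *winner* of step $n$ if $w_n(i)=i$. Otherwise it is a *follower* of $w_n(i)$. Winners do not move. The *leader* is the particle whose pair (value, index) is lexicographically smallest. It always wins, so this pair never increases.

Fix $d\ge1$, $m\ge2$, $\gamma\in(0,1)$ and $R\ge1$. Until the end of Section 6, we assume the following.

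**(F1)** For some $\nu,C_V>0$,
$$
C_V^{-1}\|x\|^\nu-C_V\le V(x)\le C_V(1+\|x\|^\nu),\qquad |V(x)-V(y)|\le C_V(1+\|x\|+\|y\|)^\nu\|x-y\|.
$$

**(F2)** The function $g$ is Lipschitz and $\mathbb Z^d$-periodic, with $\min g=0$. For some $\beta,C_g>0$,
$$
\big|\{y\in[0,1)^d:|g(y)-t|\le s\}\big|\le C_gs^\beta\qquad(t\in\mathbb R,\ s>0).
$$

**(F3)** Condition (1.2) holds and $N=mP\ge N_0$, where $N_0$ is sufficiently large in terms of $(d,m,\gamma,R,\nu,C_V,g)$.

The objective $L$ is any Borel function with $\sup|L-L_\varepsilon|\le\upsilon$, where $\upsilon\in[0,1]$ and $\varepsilon\in(0,1]$. We write $\bar g:=\max g>0$. Since $g$ is Lipschitz,

$$
|\{y\in[0,1)^d:g(y)\le s\}|\ge cs^d\qquad(0<s\le1). \tag{2.2}
$$

The Rastrigin oscillation $g(y)=\sum_l(1-\cos2\pi y^l)$ satisfies (F2) with $\beta=1/2$.

**Remark 2.1.** As a function of $\zeta$, the exponent $\lambda$ is continuous, equals $\log(1-\gamma)<0$ at zero, and tends to infinity. Let $\zeta_c$ be its first zero. For every $\zeta<\zeta_c$ close enough to $\zeta_c$, (F3) holds for all multiples $N$ of $m$ between $|\lambda|^{-20d}$ and $\exp(|\lambda|^{-1/4})$. Moreover, (F3) confines $\zeta$ to a compact subset of $(0,\infty)$ that depends only on $\gamma$.

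Constants $c,C>0$ depend only on the data listed in (F3). Constants $c_N,C_N$ may also depend on $N$ and $\zeta$. Neither kind depends on $\varepsilon$ or $\upsilon$. We use the abbreviations

$$
\delta:=N^{-1/(20d)},\qquad v:=|\lambda|/2,\qquad k:=\lfloor(\log N)^8\rfloor,\qquad h:=\lceil10m\log N\rceil .
$$

Thus $N^{-0.05}\le\delta\le|\lambda|\le k^{-1/2}$.

A configuration is *admissible* if $\Delta(X)>0$ and $\min_iL(x^i)\le U_*:=C_V(1+R^\nu)+\bar g+1$. This includes every configuration in $[-R,R]^d$ with $\Delta(X)>0$. Admissibility is almost surely preserved by (2.1).

### 2.2. Previous results

Mean-field convergence is studied in [7, 8, 11], and [5] gives error estimates for the discrete particle scheme. In these results, higher accuracy requires more particles. The variants in [10] prevent collapse by adding a nonvanishing diffusion.

For fixed $N$, consensus is proved in [12] for common noises and in [16] for small heterogeneous noises. Byeon, Ha and Won [6] analyze the full batch with the best-particle rule. They prove convergence once the best value stops improving, under a condition equivalent to $\lambda<0$. Their success probability is at least $1-(1-p)^N$, where $p>0$ depends on the accuracy and the initial law must have a minimizer in its support. The recent network algorithm of [2] is proved optimal under an assumption on the probability of visiting a neighborhood of the minimizer, which is verified there for a simplified dynamics. Theorem 6.1 proves such a visiting estimate for (1.1).

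Several ingredients come from elsewhere. Periodic two-scale landscapes were used to compare ensemble methods in [9]. Stagnation caused by imbalance between coordinates was described for particle swarms in [20]. The passage from negative drift to a geometric Lyapunov function is standard [13, 18].

Besides the Berry–Esseen theorem and the Chernoff bounds for binomial and hypergeometric variables [14], we use the following result.

**Proposition 2.1** ([4]). *If $n$ independent real random variables have densities bounded by $M$, their sum has a density bounded by $M\sqrt{2/n}$.*

## 3. Growth of the gap under a prescribed history

In this section, $y^i_n$ is one coordinate of a process obeying (2.1). We assume only that the multipliers of step $n$ are independent of the positions and winners up to that step. Conditional expectation given these positions and winners is denoted by $\mathbb E_n$. Set

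$$
I^i_n:=\min_{j\ne i}|y^i_n-y^j_n|,\qquad J^i_n:=\max\{I^i_n,\ |y^i_n-y^{w_n(i)}_n|\},\qquad \Delta_n:=\min_iI^i_n,
$$

and suppose $\Delta_0>0$. Note that $J^i_n\ge\max\{I^i_n,I^{w_n(i)}_n\}$. Also, a lower bound on $I^i_n$ for all but one $i$ is a lower bound on $\Delta_n$.

### 3.1. Loss of separation

**Lemma 3.1.** *For $\theta\in(0,1)$, the event*
$$
\Omega_\theta:=\{I^i_{n+1}\ge\theta J^i_n\ \text{ for all }i\text{ and all }n<N\}
$$
*has probability at least $1-CN^3\sqrt\theta$. Moreover,*
$$
\mathbb E(\Delta_0/\Delta_n)^{1/2}\le N^{3n},\qquad \big\|\log^+(\Delta_0/\Delta_N)\big\|_{L^2}\le CN\log N. \tag{3.1}
$$

*Proof.* We claim that $\mathbb E_n|y^i_{n+1}-y^j_{n+1}|^{-1/2}\le C(J^i_n)^{-1/2}$ for $j\ne i$.

If $i$ follows, then $y^i_{n+1}$ is conditionally Gaussian with standard deviation $\zeta J^i_n$ and independent of $y^j_{n+1}$. This gives the claim.

If $i$ wins, then
$$
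y^j_{n+1}-y^i_{n+1}=(y^j_n-y^i_n)\big(1+t(1-A^j_n)\big)
$$
with a conditionally fixed $t$. The density $f$ of $1-A^j_n$ satisfies $|z|f(z)\le C$. Hence, for $t\neq0$, the density of $t(1-A^j_n)$ is at most $C$ on $\{|z|\ge1/2\}$. Therefore $\sup_t\mathbb E|1+t(1-A^j_n)|^{-1/2}\le C$, and the claim follows again.

Summing over $j$ gives $\mathbb E_n(I^i_{n+1})^{-1/2}\le CN(J^i_n)^{-1/2}$. Markov's inequality and a union bound give the first assertion. Summing also over $i$ gives $\mathbb E_n\Delta_{n+1}^{-1/2}\le N^3\Delta_n^{-1/2}$. This proves the first part of (3.1) and the bound
$$
\mathbb P\big(\log(\Delta_0/\Delta_N)>6N\log N+t\big)\le e^{-t/2},
$$
which implies the second. ∎

### 3.2. Mixing histories

A *history* is the list of partitions and winners at steps $0,\dots,N-1$. The *blocks* are the sets of steps $[jk,(j+1)k)$ contained in $[0,N)$.

**Definition 3.1.** A block is *regular* if the following hold.

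- (R1) For each particle, its winning steps in the block form an interval, possibly empty. We call this interval its *reign*.
- (R2) During any $h$ consecutive steps of the block, each pair of particles shares a batch at least once and is separated at least once.

A history is *mixing* if at most $N/k^2$ of its blocks are not regular.

The separation required in (R2) is impossible for the full batch.

**Lemma 3.2.** *Let $\tau\in\mathbb N$ and $W:=2h(2\tau+4)\le k$. In a regular block, all particles but at most one follow at least $\tau$ distinct winners whose reigns begin in the last $W$ steps.*

*Proof.* Divide these steps into $2\tau+4$ intervals of length $2h$.

Suppose that $i$ is a follower throughout one interval. We claim that it follows there a winner whose reign begins in that interval. Otherwise, each winner it follows in the second half has won throughout the first half. By (R2), at most one particle does so. Then $i$ shares a batch with this particle for $h$ consecutive steps, contradicting (R2). By (R1), different intervals give different winners.

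Now suppose that a particle is a follower throughout fewer than $\tau$ intervals. Its reign then meets at least $\tau+5$ intervals and contains at least $\tau+3$ of them. Two such particles would both win throughout a common interval, which again contradicts (R2). ∎

**Proposition 3.1.** *For every deterministic mixing history,*
$$
\mathbb P\Big(\log\frac{\Delta_N}{\Delta_0}\ge\frac N{5\sqrt k}\Big)\ge1-CN^{-2}.
$$

*Proof.* **Step A (noise accumulated by a new winner).** Let $\Pi$ be a product of between $k/2$ and $k$ independent multipliers. Since $k|\lambda|\le\sqrt k$, the Berry–Esseen theorem gives
$$
\mathbb P(\log|\Pi|\ge\sqrt k)\ge c_0>0,
$$
with $c_0$ independent of $N$. Take $\tau:=\lceil5c_0^{-1}\log N\rceil$ and $\theta:=N^{-10}$. Then $W\le C(\log N)^2$.

Consider a regular block starting at $t$ and a particle $q$ whose reign begins at a step $t_q$ among the last $W$. Put
$$
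\Pi_q:=\prod_{t<n<t_q}A^q_n .
$$
Nobody follows $q$ at steps $t,\dots,t_q-1$. Hence the other positions at time $t_q$ do not depend on $A^q_t$. Given all other multipliers, $y^q_{t_q}$ is Gaussian with standard deviation at least $\zeta|\Pi_q|\Delta_t$. Thus, except with probability $CN\theta$,
$$
I^q_{t_q}\ge\theta|\Pi_q|\Delta_t. \tag{3.2}
$$

**Step B (transfer to the other particles).** The products $\Pi_q$ are independent for distinct $q$. Therefore each particle covered by Lemma 3.2 follows some such $q$ with $|\Pi_q|\ge e^{\sqrt k}$, except with probability $(1-c_0)^\tau\le N^{-5}$.

With probability at least $1-CN^{-2}$, this property and (3.2) hold for all relevant particles and blocks, and $\Omega_\theta$ occurs. On $\Omega_\theta$, a lower bound on $I^q$ persists in time and passes to the followers of $q$, losing a factor $\theta$ per step. Since $W\log N=o(\sqrt k)$, every regular block satisfies
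$$
\Delta_{t+k}\ge\theta^{W+1}e^{\sqrt k}\Delta_t\ge e^{\sqrt k/2}\Delta_t .
$$

There are at least $N/(2k)$ regular blocks. At most $N/k+k$ steps lie outside them, and each loses at most a factor $\theta$. Hence
$$
\log\frac{\Delta_N}{\Delta_0}\ge\frac N{4\sqrt k}-10\Big(\frac Nk+k\Big)\log N\ge\frac N{5\sqrt k}.\qquad∎
$$

## 4. Confinement and mixing of the swarm

### 4.1. Marked swarms

A *marked swarm* has positions obeying (2.1), with winners selected according to adapted values $u^i_n$ in place of $L(x^i_n)$. We require that winners keep their values and that
$$
|u^i_n-V(x^i_n)|\le\bar g+1,\qquad\min_iu^i_0\le U_*.
$$
Algorithm (1.1) with admissible initial data is one example.

A marked swarm is *homogenized* if $u^i_0\ge V(x^i_0)-\delta$ and each follower receives the value
$$
u^i_{n+1}=V(x^i_{n+1})+g(\Theta^i_n).
$$
Here the $\Theta^i_n$ are uniform on $[0,1)^d$ and independent of each other, of the partitions and of the multipliers. In contrast with noisy evaluation [3], the value of a winner is never redrawn.

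Let $p_n$ and $U_n$ be the position and value of the leader. Since $U_n\le U_*$, (F1) gives $\|p_n\|\le R_*$ for a constant $R_*$. It also gives a constant $\Gamma\ge1$ such that
$$
V(y)\le V(x)+2\bar g+2\quad\Longrightarrow\quad\|y\|\le\Gamma(1+\|x\|). \tag{4.1}
$$
Define $K_0:=4\Gamma(1+R_*)$, $K_1:=K_0e^{v\sqrt N}$, and
$$
\mathcal R(X):=\max\{K_0,\max_i\|x^i\|\},\qquad b_n:=\max\{K_0,\ e^{-vn}\mathcal R(X_0)\}.
$$
We compare the particles with the independent recursions
$$
Y^{i,l}_0=1,\qquad Y^{i,l}_{n+1}=e^v\big(|A^{i,l}_n|Y^{i,l}_n+|1-A^{i,l}_n|\big).
$$

**Lemma 4.1.** *For every $n$,*
$$
\mathbb P(Y^{i,l}_n\le C\delta^{-2})\ge c\delta,\qquad\mathbb E\log\max_{i,l}Y^{i,l}_n\le N^{0.06}.
$$

*Proof.* The recursion is monotone and $Y_1\ge1=Y_0$. Hence $Y_n\ge1$, and $Y_n$ is stochastically increasing in $n$. Using $\log(1+z)\le\sqrt z$, we obtain
$$
0\le\mathbb E\log\frac{Y_{n+1}}{Y_n}=v+\lambda+\mathbb E\log\Big(1+\frac{|1-A_n|}{|A_n|Y_n}\Big)\le-v+C\,\mathbb EY_n^{-1/2}.
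$$
Since $v\ge\delta/2$ and $\mathbb EY_n^{-1/2}\le\mathbb P(Y_n\le y)+y^{-1/2}$, the first bound follows.

Next, $\xi:=v+\log|A_n|$ has mean $-v$ and satisfies $\mathbb E\,\xi^2e^{|\xi|/2}\le C$. For $s=cv$ with $c$ small, Taylor's formula gives
$$
\mathbb E(e^v|A_n|)^s\le1-sv/2. \tag{4.2}
$$
Thus $\mathbb EY_{n+1}^s\le(1-sv/2)\mathbb EY_n^s+C$, and so $\mathbb EY_n^s\le Cv^{-2}$. By Jensen's inequality,
$$
\mathbb E\log\max_{i,l}Y^{i,l}_n\le s^{-1}\log(CNv^{-2})\le N^{0.06}.\qquad∎
$$

### 4.2. Confinement

**Lemma 4.2.** *For a marked swarm, there is an event $E$ with $\mathbb P(E^c)\le e^{-\sqrt N}$ on which the following hold.*

1. *$|x^{i,l}_n|\le b_nY^{i,l}_n$ for all $i,l$ and $n\le N$.*
2. *If the swarm is homogenized and $\mathcal R(X_0)\le K_1$, then for $\sqrt N\le n<N$ every winner of step $n+1$ has value at most $U_n+3\delta$.*

*Proof.* Call $i$ a *scout* of step $n$ if it follows the leader and
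$$
\max_lY^{i,l}_n\le C\delta^{-2},\qquad\max_l|A^{i,l}_n|\le\delta^4.
$$
In the homogenized case, we also require $g(\Theta^i_n)\le\delta$.

We apply three Chernoff bounds in succession, each with failure probability at most $e^{-cN^{0.7}}$.

- By Lemma 4.1 and independence, at least $cN\delta^d$ particles satisfy the condition on $Y$.
- Given the past, the followers of the leader form a uniform $(P-1)$-subset of the other particles. It contains at least $cN\delta^d$ of those just counted.
- By (2.2), the remaining conditions hold independently with probability at least $c\delta^{5d}$ each. This leaves at least $cN\delta^{6d}=cN^{0.7}$ scouts.

The next partition is independent of the scouts. It has a batch without a scout with probability at most $m(1-1/m)^{cN^{0.7}}$. Let $E$ be the event that, for every $n<N$, each batch of step $n+1$ contains a scout of step $n$. Then $\mathbb P(E^c)\le e^{-\sqrt N}$.

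On $E$, we prove (1) by induction, together with the assertion that the winners of step $n$ have norm at most $b_n$. Both are clear for $n=0$. Assume them for $n$. Then (2.1) and $b_n\le e^vb_{n+1}$ give (1) for $n+1$. A scout satisfies
$$
\|x^i_{n+1}-p_n\|\le C\delta^2b_n. \tag{4.3}
$$
Each winner of step $n+1$ has a value no larger than that of a scout. By (4.1), its norm is at most
$$
\Gamma(1+R_*+C\delta^2b_n)\le b_n/2\le b_{n+1}.
$$
This closes the induction.

In case (2), we have $b_n=K_0$ and $V(p_n)\le U_n+\delta$. By (4.3), the value of a scout is at most $V(p_n)+C\delta^2+\delta\le U_n+3\delta$. ∎

**Corollary 4.1.** *Let $Z_{\mathcal R}:=\max\{\log(\mathcal R(X_N)/\mathcal R(X_0)),-N\}$. For every marked swarm, $\mathbb Ee^{Z_{\mathcal R}}\le C_N$ and $\mathbb EZ_{\mathcal R}\le N^{0.07}$. If $\mathcal R(X_0)>K_1$, then $\mathbb EZ_{\mathcal R}\le-N^{0.4}$.*

*Proof.* One step multiplies $\mathcal R$ by at most $\max_{i,l}(1+2|A^{i,l}_n|)$, whose mean is at most $N^2$. This gives the exponential moment and $\|Z_{\mathcal R}^+\|_{L^2}\le CN\log N$. By the Cauchy–Schwarz inequality, $E^c$ contributes at most $1$ to $\mathbb EZ_{\mathcal R}$.

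On $E$, since $b_N/b_0\ge e^{-N}$,
$$
Z_{\mathcal R}\le\log(b_N/b_0)+\log\max_{i,l}Y^{i,l}_N.
$$
The first term is nonpositive, and it is at most $-v\sqrt N\le-N^{0.45}/2$ if $b_0>K_1$. Lemma 4.1 bounds the second. ∎

### 4.3. Mixing

**Proposition 4.1.** *The history of a homogenized swarm with $\mathcal R(X_0)\le K_1$ is mixing with probability at least $1-N^{-c}$.*

*Proof.* Two given particles share a batch with probability $(P-1)/(N-1)\in[1/(2m),1/2]$. Hence (R2) holds in all blocks except with probability
$$
N^3\big(e^{-h/(2m)}+2^{-h}\big)\le2N^{-2}.
$$

Call $n$ a *progress step* if $U_{n+1}<U_n-\delta$. Since $U_n$ is nonincreasing and bounded, there are at most $C/\delta$ such steps.

Call $n$ a *return step* if some follower that won earlier in the same block receives a value in $[U_n-\delta,U_n+3\delta]$. At most $mk$ particles won earlier in the block. By (F2), a given step is a return step with probability at most $Ck\delta^\beta$. By Markov's inequality, there are at most $N/(2k^2)$ return steps, except with probability $Ck^3\delta^\beta$.

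Suppose that $E$ occurs and that (R1) fails in a block starting after $\sqrt N$. Then a former winner follows at some step $n$ and wins at step $n+1$ of this block. By Lemma 4.2(2), its new value lies in $[U_{n+1},U_n+3\delta]$. So $n$ is a progress step or a return step.

Outside the exceptional events, the number of irregular blocks is therefore at most
$$
\sqrt N+1+C/\delta+N/(2k^2)\le N/k^2.\qquad∎
$$

## 5. A Lyapunov estimate for the discrete CBO algorithm

We return to (1.1), started from a deterministic admissible configuration $X_0$.

### 5.1. Randomization of the fast variable

The *dithered process* $\tilde X_n$ starts from $X_0$ and evolves by (1.1), with one change. If (1.1) sends a follower $i$ to $y$, we place it at
$$
\tilde x^i_{n+1}:=\varepsilon\big(\lfloor y/\varepsilon\rfloor+\Theta^i_n\big),
$$
where the integer part is taken componentwise. Then
$$
\|\tilde x^i_{n+1}-y\|\le\varepsilon,\qquad\big|L(\tilde x^i_{n+1})-V(\tilde x^i_{n+1})-g(\Theta^i_n)\big|\le\upsilon. \tag{5.1}
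$$

**Lemma 5.1.** *The two processes can be coupled so that their histories and positions agree up to time $N$, except with probability $C_N(\varepsilon/\Delta(X_0))^{1/2}$.*

*Proof.* Dithering averages the density of each new coordinate over intervals of length $\varepsilon$. This changes a density $f$ by at most $\varepsilon\|f'\|_{L^1}$ in $L^1$. From a state $X$, the new coordinates of the followers are independent Gaussians with standard deviations at least $\zeta\Delta(X)$. So the one-step laws differ by at most $CN\varepsilon/\Delta(X)$ in total variation.

Couple the steps maximally, using the same partitions. The probability of disagreement is at most
$$
\sum_{n<N}\mathbb E\min\{1,CN\varepsilon/\Delta(X_n)\}.
$$
Now use $\min\{1,z\}\le\sqrt z$ and apply (3.1) to each coordinate. ∎

### 5.2. Recovery of one coordinate

**Lemma 5.2.** *There is $r\in(0,1)$, depending on $N,\zeta$ and the data, with the following property. If $\mathcal R(X_0)\le K_1$, $\mathcal D^l(X_0)\le r$, $\varepsilon\le r\Delta(X_0)$ and $\upsilon\le r$, then*
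$$
\mathbb P\Big(\log\frac{\Delta^l(X_N)}{\Delta^l(X_0)}\ge\frac N{6\sqrt k}\Big)\ge1-N^{-c}.
$$

*Proof.* **Step A (a process whose history ignores coordinate $l$).** Let $\pi$ replace the $l$-th coordinate of a point by $x^{1,l}_0$. Define $\hat X_n$ by (2.1) with $\hat X_0=X_0$, selecting winners according to values $\hat u^i_n$. We set $\hat u^i_0:=L(x^i_0)$. Winners keep their values, and followers receive
$$
\hat u^i_{n+1}:=V(\pi\hat x^i_{n+1})+g(\Theta^i_n).
$$

For small $r$, the pair $(\pi\hat X_n,\hat u_n)$ is a homogenized swarm with initial radius at most $K_1$. Its history is a function of the partitions, the variables $\Theta$, and the multipliers of the other coordinates. It is therefore independent of $(A^{i,l}_n)_{i,n}$.

We apply Proposition 4.1, and then Proposition 3.1 conditionally on the history. With probability at least $1-N^{-c}$,
$$
\Delta^l(\hat X_N)\ge e^{N/(5\sqrt k)}\Delta^l(X_0). \tag{5.2}
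$$

**Step B (comparison with the dithered process).** Drive $\hat X$ and $\tilde X$ by the same random variables. Except with probability $1/N$, all multipliers up to time $N$ have modulus at most $N$. On this event, as long as the winners agree,
$$
\|\hat x^i_n\|\le C_N,\qquad\|\hat x^i_n-\pi\hat x^i_n\|\le C_Nr,\qquad\|\tilde x^i_n-\hat x^i_n\|\le C_N\varepsilon.
$$
Since $\varepsilon\le r$, (F1) and (5.1) give $|L(\tilde x^i_n)-\hat u^i_n|\le C_Nr$. For a particle that has not yet moved, the two values are equal.

By (F2), except with probability $C_gN^3(2C_Nr)^\beta$, every newly drawn value $\hat u$ differs by more than $2C_Nr$ from all other values present at that time. All comparisons then agree in the two processes, and by induction so do the histories. For small $r$, this gives
$$
\Delta^l(\tilde X_N)\ge\Delta^l(\hat X_N)-2C_N\varepsilon\ge\Delta^l(\hat X_N)-\Delta^l(X_0).
$$
Combine this with (5.2) and Lemma 5.1. Finally, choose $r$ so small that the error probabilities depending on $r$ are at most $1/N$. ∎

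We fix this $r$. The next lemma treats a coordinate that is not thin but contains two very close particles.

**Lemma 5.3.** *There are $r',c_1\in(0,1)$, depending on $N,\zeta$ and the data, with the following property. If $\mathcal R(X_0)\le K_1$, $\mathcal D^l(X_0)>r$, $\varepsilon\le r'\Delta(X_0)$ and $\upsilon\le r'$, then*
$$
\mathbb P(\Delta^l(X_N)\ge c_1)\ge c_1.
$$

*Proof.* Choose a particle $q$ whose $l$-th coordinate is at distance at least $r/2$ from that of the leader. Let $F$ be the event that $q$ follows the leader at step $0$, and that all other particles but at most one follow $q$ at some later step before $N$.

**Step A (a scenario producing $F$).** We work with the dithered process. Put $\mu:=\bar g/20$ and $n_1:=2m+3$, and assume $r'\le\mu$. Call a mark $\Theta$ *low* if $g(\Theta)\le\mu$, and *high* if $g(\Theta)\ge19\mu$.

Require all multipliers in the first $n_1$ steps to have modulus at most $\theta_1$. If $\theta_1$ and $r'$ are small, the value of $V$ at the new position of any follower is within $\mu/n_1$ of its value at the corresponding winner. Let $V_*$ be the minimum of $V$ over the winners of step $0$. Then every particle has $V\ge V_*-\mu$ at times $1,\dots,n_1$.

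We impose the following further requirements.

- *Step 0.* Particle $q$ is in the leader's batch, and all marks are low. The leader at time $1$ then has $L\le V_*+3\mu$, and hence $V\le V_*+4\mu$.
- *Step 1.* Particle $q$ is in the leader's batch and its mark is low. Its value at time $2$ is then at most $V_*+7\mu$. All other marks at steps $1,\dots,n_1-1$ are high, so every other particle that moves at these steps receives a value of at least $V_*+17\mu$.
- *Step 2.* The winners of step $1$ other than $q$ are put in one batch, and $q$ is put in another. Then $q$ wins. Let $q'$ be the winner of the former batch. From time $3$ on, every particle other than $q,q'$ has a value of at least $V_*+17\mu$.
- *Steps $3,\dots,2m+2$.* The batches of $q$ avoid $q'$ and together cover all remaining particles. This is possible because $2m(P-1)\ge N$. Particle $q$ wins each time.

Each requirement has a conditional probability bounded below independently of $X_0,\varepsilon$ and $r'$. Hence $F$ has probability at least some $3c_2>0$ for the dithered process. By Lemma 5.1, it has probability at least $2c_2$ for (1.1) when $r'$ is small.

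**Step B (separation).** Choose $\theta$ in Lemma 3.1, applied to coordinate $l$, so that $\mathbb P(\Omega_\theta^c)\le c_2$. On $F\cap\Omega_\theta$, we have $I^q_n\ge\theta^nr/2$ for $1\le n\le N$. Every particle that follows $q$ inherits this bound from the next time on. Thus $\Delta^l(X_N)\ge\theta^Nr/2$, and we may take $c_1:=\min\{c_2,\theta^Nr/2\}$. ∎

### 5.3. The Lyapunov function

**Proposition 5.1.** *There are $a\in(0,1/2)$, $r_*\in(0,1)$ and $B>0$, depending on $N,\zeta$ and the data, such that*
$$
\Psi(X):=\mathcal R(X)^{aN^{3/4}}\sum_{l=1}^d\Delta^l(X)^{-a}
$$
*satisfies*
$$
\mathbb E\Psi(X_N)\le(1-a/2)\Psi(X_0)+B
$$
*whenever $X_0$ is admissible, $\varepsilon\le r_*\Delta(X_0)$ and $\upsilon\le r_*$.*

*Proof.* Set $M:=N^2/c_1$ and $r_*:=\min\{r,r',c_1e^{-M}\}$. Fix $l$ and define
$$
Z_l:=\max\Big\{\log\frac{\Delta^l(X_0)}{\Delta^l(X_N)},-M\Big\},\qquad H:=Z_l+N^{3/4}Z_{\mathcal R}.
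$$
The $l$-th summand $\Psi^l$ of $\Psi$ satisfies $\Psi^l(X_N)\le e^{aH}\Psi^l(X_0)$. By (3.1), $\|Z_l^+\|_{L^2}\le CN\log N$.

- *Case A: $\mathcal R(X_0)>K_1$.* Corollary 4.1 gives $\mathbb EH\le CN\log N-N^{1.15}\le-1$.
- *Case B: $\mathcal R(X_0)\le K_1$ and $\mathcal D^l(X_0)\le r$.* Lemma 5.2 and the Cauchy–Schwarz inequality give
$$
\mathbb EZ_l\le-(1-N^{-c})\frac N{6\sqrt k}+CN^{1-c/2}\log N\le-N^{0.9}.
$$
- *Case C: $\mathcal R(X_0)\le K_1$, $\mathcal D^l(X_0)>r$ and $\Delta^l(X_0)\le r_*$.* Lemma 5.3 gives $\mathbb EZ_l\le-c_1M+CN\log N\le-N^{0.9}$.

In Cases B and C, we have $N^{3/4}\mathbb EZ_{\mathcal R}\le N^{0.82}$, so again $\mathbb EH\le-1$.

For every admissible $X_0$, we have $H\ge-C_N$. Also $\mathbb Ee^{c_NH}\le C_N$, by (3.1), Corollary 4.1 and the Cauchy–Schwarz inequality. Hence, in the three cases and for small $a$,
$$
\mathbb Ee^{aH}\le1-a+C_Na^2\le1-a/2.
$$

In the remaining case, $\mathcal R(X_0)\le K_1$ and $\Delta^l(X_0)>r_*$. Then $\Psi^l(X_0)\le C_N$, and therefore $\mathbb E\Psi^l(X_N)\le C_N$. Summing over $l$ completes the proof. ∎

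## 6. Optimality and convergence

**Theorem 6.1** (Exploration). *Assume (F1)–(F3) and $\upsilon\le r_*$. Let the initial particles be deterministic points of $[-R,R]^d$ with $\Delta_0:=\Delta(X_0)>0$. For every integer $T\ge1$, the following hold.*

1. *For every $\rho\ge\varepsilon$,*
$$
\mathbb P\Big(\min_{n\le T}\Delta(X_n)\le\rho\Big)\le C_N(T+\Delta_0^{-a})\rho^a.
$$
2. *For every Borel set $S\subset[-R,R]^d$ of positive measure,*
$$
\mathbb P(\text{no particle visits }S\text{ up to time }T)\le C_N\Delta_0^{-a}e^{-c_N|S|T}+C_N(T+\Delta_0^{-a})\varepsilon^a.
$$

*Proof.* (1) Let $j_*$ be the first $j$ with $\Delta(X_{jN})<\varepsilon/r_*$. Iterating Proposition 5.1 gives
$$
\mathbb E[\Psi(X_{jN});\,j_*\ge j]\le C_N\big((1-a/2)^j\Delta_0^{-a}+1\big).
$$
By (3.1) and Jensen's inequality, a bound of the same form holds for $\mathbb E[\Delta(X_n)^{-a};\,j_*\ge j]$ when $j=\lfloor n/N\rfloor$.

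If $n$ is the first time at which $\Delta(X_n)\le\rho/r_*$, then $j_*\ge\lfloor n/N\rfloor$. Markov's inequality and summation over $n\le T$ therefore prove (1), even with $\rho/r_*$ on the left. Taking $\rho=\varepsilon$, we also get
$$
\mathbb P(j_*\le T/N)\le C_N(T+\Delta_0^{-a})\varepsilon^a. \tag{6.1}
$$

(2) Since $\Delta^l\le2\mathcal R$, on $\{\Psi\le8B/a\}$ we have $\mathcal R\le C_N$ and $\Delta\ge c_N$. From such a state, the next position of a follower has density at least some $c_3>0$ on $[-R,R]^d$.

Put $\Phi:=\Psi+2B/(c_3|S|)$. From any state $X$ to which Proposition 5.1 applies,
$$
\begin{aligned}
\mathbb E[\Phi(X_N);\text{ no visit at times }1,\dots,N]
&\le\Phi(X)-\tfrac a2\Psi(X)+B-2B\,\mathbf 1_{\{\Psi(X)\le8B/a\}}\\
&\le\Phi(X)-\tfrac a4\Psi(X)-B\\
&\le(1-c_N|S|)\Phi(X).
\end{aligned}
$$
Iterate this inequality and use $\Phi\ge2B/(c_3|S|)$. The result is
$$
\mathbb P(\text{no visit up to time }jN,\ j_*\ge j)\le C_N\Delta_0^{-a}e^{-c_N|S|j}.
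$$
Take $j=\lfloor T/N\rfloor$ and add (6.1). ∎

**Remark 6.1.** By part (1), for small $\rho\ge\varepsilon$ the swarm typically needs at least of order $\rho^{-a}$ steps to reach diameter $\rho$. The gain in success probability thus comes with a longer run, as in the experiments of [16].

**Theorem 6.2** (Optimality). *Assume (F1)–(F3) and $\upsilon\le r_*$, and suppose that $V$ has a global minimizer $x_V$ with $\|x_V\|\le R-1$. Let the initial particles be i.i.d. with a bounded density supported in $[-R,R]^d$. Then, with probability at least $1-C'\varepsilon^{a/2}$,*
$$
\min_iL(x^i_n)\le\inf L+2\upsilon+C\varepsilon^{a/(8d)}\qquad\text{for all }n\ge\varepsilon^{-a/2}. \tag{6.2}
$$
*The constant $C'$ depends on $N,\zeta$, the data and the initial density, but not on $\varepsilon$.*

*Proof.* Put $t:=\varepsilon^{a/(8d)}\ge\varepsilon$ and
$$
S:=\{x:\|x-x_V\|\le t,\ g(x/\varepsilon)\le t\}.
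$$
Periodicity and (2.2) give $|S|\ge ct^{2d}=c\varepsilon^{a/4}$. On $S$, we have $L\le\min V+Ct+\upsilon\le\inf L+2\upsilon+Ct$.

Apply Theorem 6.1(2) conditionally on $X_0$, with $T=\lfloor\varepsilon^{-a/2}\rfloor$. The bounded density ensures that $\mathbb E\Delta_0^{-a}<\infty$. So $S$ is visited by time $T$ with the stated probability, and monotonicity of the best value gives (6.2). ∎

The support of the initial density may be small and far from every minimizer.

We say that $L$ has *finite precision* if it takes finitely many values on each bounded set and is locally constant outside a null set. An example is the rounded Rastrigin function $\upsilon\lfloor L_\varepsilon/\upsilon\rfloor$, for any $\upsilon\in(0,1]$.

**Theorem 6.3** (Consensus and convergence). *Assume (F1)–(F3), let $L$ have finite precision, and let the initial particles be i.i.d. with a density supported in $[-R,R]^d$. Almost surely, the leader eventually stays at a point $x_\infty$, and*
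$$
\sup_n\,e^{c_Nn}\max_i\|x^i_n-x_\infty\|<\infty.
$$
*If the hypotheses of Theorem 6.2 also hold, then $L(x_\infty)$ satisfies the bound in (6.2) with probability at least $1-C'\varepsilon^{a/2}$.*

*Proof.* **Step A (recurrence).** The leader stays in a bounded set, and its pair (value, index) decreases at each change of leader. Hence there are finitely many changes. Almost surely, no particle ever lies in the exceptional null set, so $L$ is constant near $x_\infty$.

By Corollary 4.1, the nonnegative process $\log\mathcal R(X_{jN})$ has drift at most $-1$ while $\mathcal R>K_1$. Thus $\mathcal R(X_{jN})\le K_1$ infinitely often.

**Step B (capture near the leader).** Start from an admissible state with $\mathcal R\le K_1$, and suppose that $L$ is constant within distance $\iota$ of the leader's position $p$. We claim that, with probability at least $c_N(\iota)>0$, either the leader changes or the swarm converges exponentially.

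For $j=1,\dots,N$, require that particle $j$ be in the leader's batch at step $j-1$. Require also that all multipliers in these steps have modulus at most a small $\theta$. Each follower then lands within $C_N\theta$ of its winner.

Suppose that the leader does not change. We show by induction that particles $1,\dots,j$ are within $jC_N\theta$ of $p$ at time $j$. If this holds at time $j$, these particles all have the minimal value $L(p)$. By the tie rule, their winners are among $1,\dots,j$. Particle $j+1$ is in the leader's batch, which completes the induction. So at time $N$, all particles are within $NC_N\theta$ of $p$.

From then on, the algorithm coincides with the system in which the smallest index wins each batch, as long as that system stays within distance $\iota$ of $p$. In that system, particle $1$ is fixed, and each other particle follows with probability at least $1/(2m)$. Restart time at zero and put $e^i_n:=\sum_l\mathbb E|x^{i,l}_n-x^{1,l}_n|^s$, with $s$ from (4.2). Then
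$$
e^i_{n+1}\le\Big(1-\frac{sv}{4m}\Big)e^i_n+C\sum_{j<i}e^j_n .
$$
This system is triangular, so $\sum_ie^i_n\le C_Ne^{-2c_Nn}\theta^s$. Consequently,
$$
\mathbb E\sum_ne^{c_Nn}\sum_{i,l}|x^{i,l}_n-x^{1,l}_n|^s\le C_N\theta^s.
$$
For small $\theta$, the sum is at most $(\iota/2)^s$ with probability at least $1/2$. On this event, the system stays within distance $\iota$ of $p$ and converges exponentially. This proves the claim.

**Step C (conclusion).** Fix $n_0$, and let $G$ be the event that the swarm converges exponentially or the leader changes after $n_0$. Suppose that the leader does not change after $n_0$. By Steps A and B, the conditional probability of $G$ given the past then exceeds a fixed positive number infinitely often. By Lévy's zero–one law, $G$ occurs almost surely on this event. Taking the union over $n_0$ proves convergence. The last assertion follows because $L(x_\infty)$ is the final best value. ∎

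## 7. Comparison with the full batch

In Lemma 7.1 and Theorem 7.1, the parameters $N$, $\gamma\in(0,1)$ and $\zeta\ge0$ are arbitrary, and no constant depends on them.

**Lemma 7.1.** *Let $d\ge3$. Let $Z_n\in\mathbb R^d$ be a random walk with independent coordinates, whose increments are distributed as $\log|A^{i,l}_n|$. Suppose that the coordinates of $Z_0$ have densities bounded by $M$. Then, for $0<\rho\le1$,*
$$
\mathbb P(\|Z_n\|\le\rho\text{ for some }n\ge0)\le C(d,M)\rho^{d-2}.
$$

*Proof.* Put $\sigma:=\zeta/(\zeta+1-\gamma)\le1$. If $\zeta>0$, an increment equals a constant plus $\log|\alpha+\xi|$, where $\xi$ is standard normal and $1+\alpha=1/\sigma$. With $\varphi$ the standard normal density, the density of $\log|\alpha+\xi|$ is
$$
e^t\big(\varphi(e^t-\alpha)+\varphi(e^t+\alpha)\big)\le C/\sigma .
$$
Its fourth central moment is at most $C\sigma^4$. This is clear for $\alpha\le1$. For $\alpha\ge1$, it follows from $\mathbb E\log^4|1+\xi/\alpha|\le C\alpha^{-4}$, obtained by splitting at $|\xi|=\alpha/2$. If $\zeta=0$, the moment bound is trivial and $\lambda\ne0$.

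Define
$$
G:=\sum_{n\ge0}\mathbb P(\|Z_n\|\le2\rho),\qquad n_*:=c\min\{\rho/|\lambda|,\ \rho^2/\sigma^2\},
$$
with $c$ small. By Chebyshev's inequality, for each $n\le n_*$ the displacement over $n$ steps is at most $\rho$ with probability at least $1/2$. The strong Markov property therefore bounds the hitting probability by $4G/(1+n_*)$.

*Case A: $\sigma^2\ge|\lambda|\rho$.* By Proposition 2.1, each coordinate of $Z_n$ has density at most $\min\{M,C/(\sigma\sqrt n)\}$. Since $d\ge3$, this gives $G\le C\rho^d/\sigma^2$. As $n_*=c\rho^2/\sigma^2$, the assertion follows.

*Case B: $\sigma^2<|\lambda|\rho$.* Let $S_n$ be a sum of $n$ scalar increments. Independence of the coordinates and the strong Markov property give
$$
G\le(4M\rho)^{d-1}\sum_n\mathbb P(|S_n|\le4\rho).
$$
For $n\ge8\rho/|\lambda|$, the fourth moment bound shows that the summand is at most $C\sigma^4/(\lambda^4n^2)\le Cn_*^2/n^2$. Hence the sum is at most $C(1+n_*)$, and the hitting probability is at most $C\rho^{d-1}$. ∎

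**Theorem 7.1.** *Consider (1.1) with $d\ge3$ and $P=N$. Let $0<\rho\le1/4$ and $Q:=z+[-\rho,\rho]^d$.*

1. *Suppose that $\min_l|z^l|\ge1$ and $L\ge L(0)$ outside $Q$. Let $x^1_0=0$, and let the other particles be i.i.d. uniform on $[-R,R]^d$. Then*
$$
\mathbb P(Q\text{ is ever visited})\le C(d)\,N\rho^{d-2}.
$$
2. *Let $L_0$ be a Borel function whose sublevel set $\{L_0\le\sup_{[-R,R]^d}L_0\}$ lies in $[-R',R']^d$, and suppose that $L_0$ takes at most $J$ values on this set. Let the initial particles lie in $[-R,R]^d$, let $z$ be uniform on $[-1,1]^d$ and independent of the initial data and noises, and let $L=L_0$ outside $Q$. Then*
$$
\mathbb P(Q\text{ is ever visited})\le C(d,R')\,JN^2\sqrt\rho .
$$

*Proof.* (1) Until the first visit, particle $1$ is the leader. For $i\ge2$, the process $Z^l_n:=\log|x^{i,l}_n/z^l|$ therefore agrees, up to that time, with a walk as in Lemma 7.1 with $M=1$. A visit by particle $i$ implies $\|Z_n\|\le2\rho$. Now sum over $i$.

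(2) Until the first visit, the run agrees with the run for $L_0$, which is independent of $z$. The latter consists of at most $JN$ epochs in which the leader is fixed. Condition on its past at the start of an epoch, and let $p$ be the leader's position. During the epoch,
$$
x^{i,l}_{n+1}-p^l=A^{i,l}_n(x^{i,l}_n-p^l).
$$

Except with probability $2d\sqrt\rho$, we have $\min_l|z^l-p^l|\ge2\sqrt\rho$. In that case, a particle sharing a coordinate with $p$ cannot visit $Q$ during the epoch. For any other particle, a visit implies $\|Z_n\|\le\sqrt\rho$, where
$$
Z^l_n:=\log|x^{i,l}_n-p^l|-\log|z^l-p^l|.
$$
The initial coordinates of this walk are independent, with densities at most $1+R'$. Lemma 7.1 bounds the probability of a visit by $C\sqrt\rho$. Summing over particles and epochs finishes the proof. ∎

We now compare the two algorithms on the same problems. Let $d\ge3$, $R=2$ and $g(y)=\sum_l(1-\cos2\pi y^l)$. The two functions $V$ below satisfy (F1) with $\nu=2$ and a constant $C_V$ depending only on $d$. Fix $m\ge2$, $\gamma\in(0,1)$ and a pair $(N,\zeta)$ satisfying (F3). With the corresponding constants $a$ and $r_*$, put $\varepsilon:=\rho^{(3d+2)/a}$.

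- **Problem A** (a double funnel, as in [17]). Let $z=(1,\dots,1)$, $V(x)=\min\{|x|^2,|x-z|^2-\rho^2\}$ and $L=L_\varepsilon$. Particle $1$ starts at the origin, and the others are i.i.d. uniform on $[-2,2]^d$.
- **Problem B** (a hidden hole). Let $V(x)=|x|^2$ and $L_0=r_*\lfloor L_\varepsilon/r_*\rfloor$. Let $z$ be uniform on $[-1,1]^d$, and set $L=-1$ on $Q$ and $L=L_0$ elsewhere. All particles are i.i.d. uniform on $[-2,2]^d$.

In both problems, $L$ is negative only inside $Q$, which contains all global minimizers when $\rho$ is small. A run *succeeds* if it finds a negative value.

**Corollary 7.1.** *For all small $\rho$, the following hold with constants independent of $\rho$.*

1. *The fixed swarm of $N$ particles in $m$ random batches succeeds on either problem within $\lceil\rho^{-3d-1}\rceil$ steps, with probability at least $1-C_N\rho$.*
2. *A full batch of $N'$ particles, with any drift in $(0,1)$ and any noise level, ever succeeds with probability at most $CN'\rho^{d-2}$ on Problem A, and at most $C_NN'^2\sqrt\rho$ on Problem B.*

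*Proof.* In Problem A, the objective is negative on
$$
S:=\{x:|x-z|\le\rho/2,\ g(x/\varepsilon)\le\rho^2/2\},
$$
and $|S|\ge c\rho^{3d}$ by (2.2). In Problem B, take $S:=Q$ and note that the run agrees with the run for $L_0$ until it enters $Q$. In both cases $\mathbb E\Delta_0^{-a}<\infty$, so Theorem 6.1(2) gives (1).

Assertion (2) is Theorem 7.1, with $J\le C/r_*$ in Problem B. ∎

## 8. Conclusion

For rapidly oscillating objectives and near-critical noises, dividing the swarm into just two random batches changes its ability to optimize. A sufficiently large but fixed swarm approaches the global minimum with probability tending to one as the oscillation scale vanishes. With finite-precision values, it also reaches consensus at the best point found. On the problems of Section 7, no choice of drift and noise gives a full batch of fixed size the same guarantee.

Three questions remain.

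1. Does the conclusion hold away from the critical noise, and for bounded batch sizes? This would be needed to cover the experiments in [16].
2. What are the true dependence of $N_0$ on $d$ and the best exponent $a$? Our accuracy is a small power of $\varepsilon$, which does not single out the deepest microscopic well.
3. Can random batches also reduce the number of evaluations when the full batch is allowed to restart? Corollary 7.1 compares single runs.
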